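\documentclass[leqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The cost of an unknown horizon for a robust logarithmic insurer with insider information}
\author{Claude}
\date{Autonomous unpublished manuscript}
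\maketitle

\begin{abstract}
We consider the robust investment and risk control problem of Yu, Cheng and Song, with logarithmic utility and an entropic penalty. Their explicit insider strategies use the terminal time, which an ambiguity-neutral insurer does not need. We ask how much must be lost by one strategy that has to serve for many horizons up to $T$. Suppose that the jumps have finite activity, that the noises have absolutely continuous characteristics in the insider's filtration, and that the robust value $V_T$ of discounted wealth is finite. Then the minimax regret of a `small' insurer is at most $\ln(1+V_T/4)$ over any finite set of horizons, and over all of $[0,T]$ if the value is right-continuous in the horizon. We construct signals showing that no smaller continuous function of $V_T$ will do. Both results extend, with another explicit function, to a `large' insurer whose influence stays below the concavity threshold. With constant coefficients and no jumps, a small insurer who knows the Brownian claim noise at time $T_0$ has minimax regret $\frac12\ln\big(\frac1\pi\ln\ln\frac{T_0}{T_0-T}\big)+o(1)$ as $T\uparrow T_0$. For a large insurer who knows the stock noise at $T_0$, in uncorrelated markets, the order is $\ln\ln\frac{T_0}{T_0-T}$.
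\end{abstract}

\section{Introduction}

In the risk control model of \cite{Zou14}, an insurer chooses both her stock holding and the number of policies that she underwrites. Insider information entered portfolio theory with \cite{PK96}, and \cite{Peng16} brought it into this insurance model. Yu, Cheng and Song \cite{YCS} added model uncertainty. They allow a general insider filtration, jumps, and a `large' insurer whose position raises the mean return of the stock.

The closed-form solutions of \cite[Section 6.1.1]{YCS} have a feature that neither ambiguity nor information produces alone. Take logarithmic utility and constant coefficients. Let $\lambda$, $a$ and $b$ be the premium rate, the mean claim rate and the claim volatility, and let the insurer know the claim noise $\bar W_{T_0}$. Her optimal liability ratios without and with model uncertainty are
\begin{equation}\label{intro}
\kappa^0-\frac{\bar W_{T_0}-\bar W_t}{b(T_0-t)}
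\qquad\text{and}\qquad
\frac{\kappa^0}{2}-\frac{\bar W_{T_0}-\bar W_t-\frac{\lambda-a}{2b}(T-t)}{b(2T_0-T-t)},
\end{equation}
where $\kappa^0$ and $\kappa^0/2$ are the corresponding constant ratios of an uninformed insurer. Of these four strategies, only the last involves the horizon $T$. The dependence matters: if $T$ is close to $T_0$ and the accounts are closed earlier than planned, that strategy can lose almost the whole value of the signal (Remark \ref{rem:bad}). We ask how far the solutions of \cite{YCS} can be improved to strategies that are good at every horizon.

Earlier work treats an unknown horizon in several ways. One may assign a law to it \cite{BEJM08}. One may look for markets or preferences for which the optimum does not depend on it \cite{CSL07,HH07}; under ambiguity this leads to the robust forward criteria of \cite{KOZ,LSZ}. The closest work that we know is \cite{GR12}, which keeps a power utility fixed and bounds the finite-horizon loss of a long-run portfolio in a Markov factor model. Under the ergodicity conditions of Proposition 19 there, the loss in logarithmic certainty equivalent stays bounded. Those are upper bounds for one portfolio, expressed through an ergodic Bellman equation. We know of no earlier bound for this problem that is uniform over filtrations, nor of a matching lower bound over all strategies. Minimax questions about an unknown horizon are familiar in online learning \cite{LS14}, and an iterated-logarithm cost of anytime validity in testing is studied in \cite{Cor26}.

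Let $V_t$ be the robust value at horizon $t$. The regret of a strategy is its largest shortfall from $V_t$ over the horizons under consideration. A number $\beta\ge1$ measures the size of the insurer, with $\beta=1$ for a small one. We use logarithmic utility and the entropic penalty throughout, and we obtain three results.

\begin{itemize}
\item Assume finite jump activity, absolutely continuous characteristics in the insider filtration, and $V_T<\infty$. Then the minimax regret is at most
\begin{equation}\label{Psi}
\Psi_\beta(V_T),\qquad \Psi_\beta(g):=\beta\ln\Big(1+\frac{g}{(1+\beta)^{1+1/\beta}}\Big),
\end{equation}
over any finite subset of $[0,T]$, and over $[0,T]$ if $V$ is right-continuous (Theorem \ref{th:upper}). In particular $\Psi_1(g)=\ln(1+g/4)$. No Markov structure, martingale representation or existence of optimal strategies is required.

\item The function $\Psi_\beta$ is exact, for every $\beta$ and at every level $g>0$. It is approached with constant coefficients, no jumps and a single signal $\int_0^{T_0}\varphi\,\dd B$ (Theorem \ref{th:sharp}). The signal has the form used in \cite{YCS}, but its kernel is predictable instead of deterministic.

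\item For constant coefficients, no jumps and knowledge of a noise at time $T_0$, we find the growth of the regret as $L=\ln\frac{T_0}{T_0-T}\to\infty$ (Theorem \ref{th:gauss}). For the small insurer in (\ref{intro}) it is $\frac12\ln(\frac1\pi\ln L)+o(1)$. Thus the horizon cannot be removed from (\ref{intro}) at bounded cost. For a large insurer who knows the stock noise, in uncorrelated markets, it is $(\beta-1)\ln L+\frac{\beta-2}2\ln\ln L+O(1)$.
\end{itemize}

Some of our tools are classical. Splitting capital among strategies is the device of \cite{Cover91}, and it already explains the order $\ln V_T$ in (\ref{Psi}). We also use entropy projections \cite{Csiszar75,Topsoe79} and mixtures of Gaussian martingales \cite{RS70}. The exact bound needs a further argument, which controls the worst-case priors of all horizons together.

Section \ref{sec:model} sets up the problem. Sections \ref{sec:upper}, \ref{sec:sharp} and \ref{sec:gauss} prove the three results in turn, and Section \ref{sec:concl} concludes.

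\section{Model formulation}\label{sec:model}

Let $W=(W^1,W^2)$ be a Brownian motion. Let $N^1,N^2$ be Poisson random measures with \emph{finite} L\'evy measures $G^1,G^2$ on $\bR_0=\bR\setminus\{0\}$, and with compensated versions $\tilde N^i$. These noises are independent and generate the augmented filtration $\{\cF_t\}$. The insurer has a filtration $\cH_t\supset\cF_t$, $0\le t\le T$, satisfying the usual conditions. Predictability and the martingale property refer to $\{\cH_t\}$ unless we say otherwise.

\begin{assumption}\label{as:dec}
$W_t=W_\cH(t)+\int_0^t\phi_s\,\dd s$ for an $\cH_t$-Brownian motion $W_\cH$ and a predictable process $\phi$. The $\cH_t$-compensator of $N^i$ has the form $G^i_\cH(t,\dd z)\,\dd t$, $i=1,2$.
\end{assumption}

Sections 5--7 of \cite{YCS} rest on these decompositions, and we take them as a hypothesis. They turn forward integrals into It\^o integrals. Put $\Lambda_i(t)=G^i_\cH(t,\bR_0)$. Since $\int_0^\cdot\Lambda_i\,\dd t$ compensates a Poisson process, $\int_0^T\Lambda_i\,\dd t\in L^2(\bP)$.

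A strategy $u=(\pi,\kappa)$ consists of the proportion of wealth in the stock and the liability ratio. We measure wealth in units of the bond and start from $1$. For a deterministic interest rate, this normalization does not affect regrets. As in \cite{YCS}, the mean excess return is $\mu_0(t)+\varrho_t\pi_t$ with $\varrho_t\ge0$, the claim noise is $\bar W=\rho W^1+\sqrt{1-\rho^2}\,W^2$ with $-1<\rho\le0$, and
\begin{align*}
\frac{\dd X^u_t}{X^u_{t-}}={}&\big[\mu_0\pi+\varrho\pi^2+(\lambda-a)\kappa\big]\dd t+\sigma\pi\,\dd W^1_t-b\kappa\,\dd\bar W_t\\
&+\int_{\bR_0}\pi\gamma_1(t,z)\tilde N^1(\dd t,\dd z)-\int_{\bR_0}\kappa\gamma_2(t,z)\tilde N^2(\dd t,\dd z).
\end{align*}
The coefficients are predictable and $\gamma_i(t,\cdot)\in L^1(G^i)$. We often omit $t$. Set
\[
y(u)=\big(\sigma\pi-\rho b\kappa,\,-\sqrt{1-\rho^2}\,b\kappa\big),\qquad
\ell_1(u,z)=\ln(1+\pi\gamma_1),\qquad \ell_2(u,z)=\ln(1-\kappa\gamma_2).
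\]
Then
\begin{equation}\label{logX}
\dd\ln X^u_t=f(u_t)\,\dd t+y(u_t)\cdot\dd W_\cH+\sum_{i=1}^2\int_{\bR_0}\ell_i(u_t,z)N^i(\dd t,\dd z),
\end{equation}
where $f(u)=\psi\cdot u-\frac12|y(u)|^2+\varrho\pi^2$ and
\[
\psi\cdot u=\mu_0\pi+(\lambda-a)\kappa+y(u)\cdot\phi-\pi\int\gamma_1\,\dd G^1+\kappa\int\gamma_2\,\dd G^2 .
\]

\begin{assumption}\label{as:beta}
There is a constant $\beta\ge1$ such that $2\varrho_t\le(1-1/\beta)(1-\rho^2)\sigma_t^2$.
\end{assumption}

A small insurer has $\varrho=0$ and we take $\beta=1$. Since $|y(u)|^2\ge(1-\rho^2)\sigma^2\pi^2$, the assumption gives
\begin{equation}\label{conc}
\tfrac12|y(u)|^2-\varrho\pi^2\ge\tfrac1{2\beta}|y(u)|^2,\qquad u\in\bR^2 .
\end{equation}
When $b\ne0$, the function $f$ ceases to be concave once $2\varrho$ exceeds $(1-\rho^2)\sigma^2$.

\begin{definition}
$\cA$ is the set of predictable $u$ for which $\ell_i(u_t,z)$ is real $G^i_\cH(t,\dd z)\,\dd t\,\dd\bP$-a.e.\ and
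\[
\int_0^T\big(|\psi\cdot u_t|+|y(u_t)|^2\big)\dd t+\sum_{i=1}^2\int_0^T\!\!\int_{\bR_0}|\ell_i(u_t,z)|\,N^i(\dd t,\dd z)\in L^2(\bP).
\]
\end{definition}

For $u\in\cA$ we define $X^u$ by (\ref{logX}), and $\sup_t|\ln X^u_t|\in L^2(\bP)$. If $u^1,\dots,u^n\in\cA$, then every predictable $u$ with $u_t\in\operatorname{conv}\{0,u^1_t,\dots,u^n_t\}$ belongs to $\cA$. Indeed, each integrand above is bounded by the sum of the corresponding integrands of the $u^j$.

\begin{definition}
Let $v=(\theta_1,\dots,\theta_4)$ be predictable, with $\theta_3,\theta_4>-1$ and $\int_0^T(\theta_1^2+\theta_2^2+|\theta_3|\Lambda_1+|\theta_4|\Lambda_2)\dd t<\infty$. Put
\[
\varepsilon^v=\cE\Big(\sum_{i=1}^2\int\theta_i\,\dd W^i_\cH+\sum_{i=1}^2\iint\theta_{i+2}\big(N^i(\dd t,\dd z)-G^i_\cH(t,\dd z)\dd t\big)\Big).
\]
The set $\cQ$ of priors consists of the measures $\varepsilon^v_T\cdot\bP$ for which $\varepsilon^v$ is a square-integrable martingale.
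\end{definition}

The set $\cQ$ is convex, because a mixture of two such densities corresponds to a predictable convex combination of their parameters. Let $\KL_t(Q\|Q')$ denote relative entropy on $\cH_t$, and put $\KL_t(Q)=\KL_t(Q\|\bP)$. This is the penalty used in Sections 6 and 7 of \cite{YCS}. Define
\[
J_t(u)=\inf_{Q\in\cQ}\big\{\E_Q\ln X^u_t+\KL_t(Q)\big\},\qquad V_t=\sup_{u\in\cA}J_t(u).
\]
Strategies and priors can be stopped. Hence $V$ is nondecreasing, $V_0=0$, and $J_t,V_t$ do not depend on the choice of $T\ge t$.

\begin{problem}
Suppose $V_T<\infty$. For a set of horizons $\cT\subset[0,T]$, determine the minimax regret
\[
\cR(\cT)=\inf_{u\in\cA}\ \sup_{t\in\cT}\big(V_t-J_t(u)\big).
\]
\end{problem}

\begin{remark}
The strategy may depend on the whole model and on $\cT$. Only the choice of $t\in\cT$ is withheld. In \cite{YCS} the controls are c\`agl\`ad and the admissible classes are left partly unspecified. We have fixed classes of predictable controls, and we use the lower value of the game, which is defined whether or not a saddle point exists.
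\end{remark}

\section{An upper bound for general insider information}\label{sec:upper}

Assumptions \ref{as:dec} and \ref{as:beta} are in force. We will divide the capital among strategies designed for different horizons. Once its horizon has passed, each of them switches to a common continuation strategy.

\begin{lemma}[Pooling]\label{lem:pool}
For $u^1,\dots,u^n\in\cA$ and a probability vector $w$, there is $u\in\cA$ with $(X^u)^{1/\beta}\ge\sum_jw_j(X^{u^j})^{1/\beta}$ on $[0,T]$.
\end{lemma}

\begin{proof}
The process $\hat X^u=(X^u)^{1/\beta}$ satisfies
\[
\frac{\dd\hat X^u}{\hat X^u_-}=\Big(\frac{f(u)}\beta+\frac{|y(u)|^2}{2\beta^2}\Big)\dd t+\frac{y(u)}\beta\cdot\dd W_\cH+\sum_i\int\big(e^{\ell_i(u,z)/\beta}-1\big)N^i(\dd t,\dd z).
\]
The $\dd t$ coefficient is concave in $u$ by (\ref{conc}). The Brownian coefficient is linear, and the jump coefficients are concave. Put $S=\sum_jw_j\hat X^{u^j}$ and $u=\sum_jw_j\hat X^{u^j}_-u^j/S_-$. Then $\ln(\hat X^u/S)$ starts at zero and has no Brownian part, and its drift and jumps are nonnegative.
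\end{proof}

The next lemma is the generalized entropy projection of \cite{Csiszar75,Topsoe79}. We include the short argument.

\begin{lemma}\label{lem:proj}
If $u\in\cA$ and $J_t(u)>-\infty$, there is an $\cH_t$-measurable $Z>0$ with $\E Z=1$ such that $\ln Z\in L^1(Q)$ and $\E_Q\ln(X^u_tZ)\ge J_t(u)$ for all $Q\in\cQ$.
\end{lemma}

\begin{proof}
Write $J=J_t(u)$ and $F(Q)=\E_Q\ln X^u_t+\KL_t(Q)$, which is finite on $\cQ$. For $\bar Q=sQ+(1-s)Q'$,
\[
sF(Q)+(1-s)F(Q')=F(\bar Q)+s\,\KL_t(Q\|\bar Q)+(1-s)\KL_t(Q'\|\bar Q).
\]
Choose $Q_n\in\cQ$ with $F(Q_n)\to J$. By the case $s=\frac12$ and Pinsker's inequality, $Q_n$ converges in total variation on $\cH_t$ to some probability $Z\cdot\bP$. Now fix $Q$, and take $Q'=Q_n$ and $s=s_n\to0$ with $(F(Q_n)-J)/s_n\to0$. Lower semicontinuity of entropy gives $\KL_t(Q\|Z\cdot\bP)\le F(Q)-J<\infty$. Thus $Z>0$ and $\ln Z\in L^1(Q)$, and the left side equals $\KL_t(Q)-\E_Q\ln Z$.
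\end{proof}

\begin{lemma}[Continuation]\label{lem:cont}
For $u^1,\dots,u^n\in\cA$ there exist $u'\in\cA$ and a positive local martingale $Z'$ with $Z'_0=1$ such that
\begin{itemize}
\item[(i)] $\ln(X^{u'}Z')$ is a $Q$-submartingale for every $Q\in\cQ$;
\item[(ii)] $Z'(X^u/X^{u'})^{1/\beta}$ is a $\bP$-supermartingale for every predictable $u$ with $u_t\in\{u^1_t,\dots,u^n_t,u'_t\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar\ell_i(u)=\Lambda_i^{-1}\int\ell_i(u,z)G^i_\cH(t,\dd z)$, with $\bar\ell_i=0$ when $\Lambda_i=0$, and put
\[
F_t(u)=f(u)-\tfrac12|y(u)|^2+\sum_i\Lambda_i\big(1-e^{-\bar\ell_i(u)}\big).
\]
For a.e.\ $(t,\omega)$ this function is finite and continuous on $\operatorname{conv}\{0,u^1_t,\dots,u^n_t\}$, by dominated convergence. The measurable maximum theorem \cite[Theorem 18.19]{AB06} provides a predictable maximizer $u'$ over that set. Since $F_t(0)=0$,
\begin{equation}\label{Fbound}
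F_t(u')\ge0,\qquad F_t(u')+\sum_i\Lambda_ie^{-\bar\ell_i(u')}\le|\psi\cdot u'|+\Lambda_1+\Lambda_2 .
\end{equation}
Hence $Z'=\varepsilon^{v'}$ is well defined for $v'=(-y(u'),\,e^{-\bar\ell_1(u')}-1,\,e^{-\bar\ell_2(u')}-1)$, and
\[
\dd\ln(X^{u'}Z')=F_t(u')\,\dd t+\sum_i\int\big(\ell_i(u',z)-\bar\ell_i(u')\big)N^i(\dd t,\dd z).
\]
Under $Q\in\cQ$ the compensator of $N^i$ is $(1+\theta_{i+2})G^i_\cH(t,\dd z)\dd t$, and $\theta_{i+2}$ does not depend on $z$. Therefore $\E_Q\iint|\bar\ell_i|\,\dd N^i\le\E_Q\iint|\ell_i|\,\dd N^i<\infty$, and the last term is a $Q$-martingale. Together with (\ref{Fbound}) this proves (i).

For (ii), let $\Delta=u-u'$. By It\^o's formula, the relative drift of $Z'(X^u/X^{u'})^{1/\beta}$ is
\[
\frac{f(u)-f(u')}\beta-\frac{y(u')\cdot y(\Delta)}\beta+\frac{|y(\Delta)|^2}{2\beta^2}
+\sum_ie^{-\bar\ell_i(u')}\int\big(e^{(\ell_i(u,z)-\ell_i(u',z))/\beta}-1\big)G^i_\cH(t,\dd z).
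\]
Write $\partial$ for the one-sided derivative at $u'$ in the direction $\Delta$. By (\ref{conc}), $f(u)-f(u')\le\partial f-|y(\Delta)|^2/(2\beta)$. Moreover $\partial\ell_i=e^{\ell_i(u,z)-\ell_i(u',z)}-1$, and $x^{1/\beta}-1\le(x-1)/\beta$ for $x>0$. So $\beta$ times the drift is at most
\[
\partial f-y(u')\cdot y(\Delta)+\sum_ie^{-\bar\ell_i(u')}\int\partial\ell_i\;G^i_\cH(t,\dd z)=\partial F_t\le0 .
\]
The equality holds by monotone convergence, as $\ell_i$ is concave. Since $\partial\ell_i\ge-1$, this inequality and (\ref{Fbound}) also show that the jump integrals are pathwise integrable in $t$. The process is thus a positive local supermartingale, and hence a supermartingale.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $\alpha_1,\dots,\alpha_k>0$ and $A_j=\alpha_1+\dots+\alpha_j$, with $A_0=0$. There are $c_1,\dots,c_k\ge0$ such that, for all $x_j,z_j>0$,
\[
\Big(\sum_{j\le k}\alpha_jx_j\Big)^\beta\sum_{j\le k}\alpha_jz_j-\Big(\sum_{j<k}\alpha_jx_j\Big)^\beta\sum_{j<k}\alpha_jz_j
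\ \ge\ \big(A_k^{1+\beta}-A_{k-1}^{1+\beta}\big)\prod_{j\le k}(x_j^\beta z_j)^{c_j}.
\]
\end{lemma}

\begin{proof}
Put $x(s)=\sum_{j<k}\alpha_jx_j+s\alpha_kx_k$, and define $z(s)$ likewise. The left side equals
\[
\Phi=\int_0^1\big[\beta x(s)^{\beta-1}z(s)\alpha_kx_k+x(s)^\beta\alpha_kz_k\big]\dd s .
\]
Sums, products, nonnegative powers and integrals preserve log-convexity. As $\beta\ge1$, $\ln\Phi$ is convex in the variables $(\ln x_j,\ln z_j)_j$. At the origin of these variables, $\Phi=A_k^{1+\beta}-A_{k-1}^{1+\beta}$ and
\[
\frac1\beta\frac{\partial\Phi}{\partial\ln x_j}=\frac{\partial\Phi}{\partial\ln z_j}=\alpha_j\big(A_k^\beta-1_{\{j<k\}}A_{k-1}^\beta\big)\ge0 .
\]
The assertion is the tangent plane inequality for $\ln\Phi$ at that point.
\end{proof}

\begin{proposition}\label{prop:main}
Let $0\le t_1\le\dots\le t_n\le T$ and $0\le g_1\le\dots\le g_n$. Suppose that $u^j\in\cA$ satisfies $J_{t_j}(u^j)\ge g_j$ for each $j$. Then there is $u\in\cA$ such that
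\[
J_t(u)\ge g_j-\Psi_\beta(g_n)\qquad\text{for all $j$ and all }t\in[t_j,T].
\]
\end{proposition}

\begin{proof}
Take $u',Z'$ from Lemma \ref{lem:cont}, and $Z^j$ from Lemma \ref{lem:proj} applied to $(u^j,t_j)$. Let $\xi^j$ be the $1/\beta$-th power of the wealth of $u^j1_{[0,t_j]}+u'1_{(t_j,T]}$. For $t\ge t_j$ put $\zeta^j_t=Z^jZ'_t/Z'_{t_j}$. The two lemmas give
\begin{equation}\label{pair}
\E\zeta^j_t\le1,\qquad \E_Q\ln\big((\xi^j_t)^\beta\zeta^j_t\big)\ge g_j,\qquad t\ge t_j,\quad Q\in\cQ .
\end{equation}

\emph{Step 1: reduction to a weighted sum.} For a probability vector $w$ let
\[
I_t(w)=\inf_{Q\in\cQ}\Big\{\beta\,\E_Q\ln\sum_jw_j\xi^j_t+\KL_t(Q)\Big\}.
\]
This is an infimum of continuous concave functions of $w$, so $e^{-I_t}$ is convex and lower semicontinuous. Put $C=e^{\Psi_\beta(g_n)}$ and $j(t)=\max\{j:t_j\le t\}$. By Lemma \ref{lem:pool} it is enough to find $w$ with $e^{g_{j(t)}-I_t(w)}\le C$ for all $t\in[t_1,T]$. By compactness of the simplex, it is enough to achieve the bound $C+\eta$, for any $\eta>0$, at finitely many times $s_1<\dots<s_m$.

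From now on $\xi^k,\zeta^k,g_k$ denote the objects with index $j(s_k)$, repetitions being allowed. By the separation theorem in $\bR^m$, it suffices to find, for any given $\nu_1,\dots,\nu_m>0$, a vector $w$ with
\begin{equation}\label{goal}
\sum_k\nu_ke^{-I_{s_k}(w)}\le C\sum_k\nu_ke^{-g_k}.
\end{equation}
Strictly positive weights are sufficient here because the functions $e^{-I_t}$ are nonnegative.

Put
\[
q_k=e^{-g_k/(1+\beta)},\qquad A_k=(\nu_1+\dots+\nu_k)^{1/(1+\beta)},\qquad\alpha_k=A_k-A_{k-1}.
\]
Rescale $\nu$ so that $\sum_k\alpha_kq_k=1$, and choose $w_k=\alpha_kq_k$. Let $S_k=\sum_{j\le k}w_j\xi^j$ and $S=S_m$. Let $\Theta_k=\sum_{j\le k}w_j\zeta^j$, which is defined on $[s_k,T]$. Finally set
\[
D_k=\frac{S_k^\beta\Theta_k-S_{k-1}^\beta\Theta_{k-1}}{S^\beta}\bigg|_{t=s_k}>0 .
\]

\emph{Step 2: $\sum_k\E D_k\le1$.} On $[s_k,T]$, the processes $S_k$ and $\Theta_k$ are $\cH_{s_k}$-measurable multiples of $(X^{u'})^{1/\beta}$ and $Z'$ respectively. By Lemma \ref{lem:cont}(ii), both $\Theta_k$ and $\Theta_k(S-S_k)/S_k$ are nonnegative supermartingales there, conditionally on $\cH_{s_k}$. The function $(x,z)\mapsto x\big(1-(1+z/x)^{-\beta}\big)$ is concave and nondecreasing in each variable. Applying it to these two processes shows that
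\[
\Gamma_k:=\Theta_k\big(1-(S_k/S)^\beta\big)\in[0,\Theta_k]
\]
has nonincreasing expectation on $[s_k,T]$. We have $\Gamma_0=\Gamma_m=0$ and $\Gamma_k(s_k)-\Gamma_{k-1}(s_k)=w_k\zeta^k_{s_k}-D_k$. Taking expectations and summing over $k$ gives $\sum_k\E D_k\le\sum_kw_k\E\zeta^k_{s_k}\le1$.

\emph{Step 3: the left side of (\ref{goal}) is at most $1$.} Apply Lemma \ref{lem:alg} with $x_j=q_j\xi^j_{s_k}$ and $z_j=q_j\zeta^j_{s_k}$. By (\ref{pair}), $\E_Q\ln(x_j^\beta z_j)\ge0$. Thus, for each $Q\in\cQ$,
\[
\ln\nu_k\le\E_Q\ln\big(S(s_k)^\beta D_k\big)\le\beta\,\E_Q\ln S(s_k)+\KL_{s_k}(Q)+\ln\E D_k ,
\]
where the second inequality is Jensen's. Hence $\nu_ke^{-I_{s_k}(w)}\le\E D_k$, and Step 2 applies.

\emph{Step 4: the right side of (\ref{goal}) is at least $1$.} With $q_{m+1}=0$ put
\begin{equation}\label{Sigma}
p_k=q_k-q_{k+1},\qquad\hat p_k=q_k^{1+\beta}-q_{k+1}^{1+\beta},\qquad\Sigma=\sum_{k:\,p_k>0}p_k^{1+1/\beta}\,\hat p_k^{-1/\beta}.
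\end{equation}
Summation by parts and H\"older's inequality give
\[
1=\Big(\sum_kA_kp_k\Big)^{1+\beta}\le\Sigma^\beta\sum_kA_k^{1+\beta}\hat p_k=\Sigma^\beta\sum_k\nu_ke^{-g_k}.
\]
The term $k=m$ of $\Sigma$ equals $1$. For $k<m$, H\"older's inequality on $[q_{k+1},q_k]$ yields
\[
p_k^{1+1/\beta}\,\hat p_k^{-1/\beta}\le\int_{q_{k+1}}^{q_k}\big((1+\beta)q^\beta\big)^{-1/\beta}\dd q=\frac{g_{k+1}-g_k}{(1+\beta)^{1+1/\beta}} .
\]
Therefore $\Sigma^\beta\le C$, which proves (\ref{goal}).
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:dec} and \ref{as:beta} hold, and let $V_T<\infty$. Then
\[
\cR(\cT)\le\Psi_\beta(V_T)
\]
for every finite $\cT\subset[0,T]$. If $t\mapsto V_t$ is right-continuous, the bound also holds for $\cT=[0,T]$. For a small insurer it reads $\cR(\cT)\le\ln(1+V_T/4)$.
\end{theorem}

\begin{proof}
Fix $\eta>0$ and note that $J_t(0)=0$. For $\cT=\{t_1<\dots<t_n\}$, apply Proposition \ref{prop:main} with $g_j=(V_{t_j}-\eta)^+$.

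If $V$ is right-continuous, put $t_j=\inf\{t:V_t\ge j\eta\}$ for $0\le j\le V_T/\eta$. Then $V_{t_j}\ge j\eta$, so the proposition applies with $g_j=(j-1)^+\eta$. For $t\le T$ and $j=\lfloor V_t/\eta\rfloor$ we have $t\ge t_j$ and $g_j\ge V_t-2\eta$. In both cases let $\eta\to0$.
\end{proof}

\begin{remark}
The strategy constructed takes its values in the convex hull of $0$ and the given strategies. So Theorem \ref{th:upper} remains true under any pointwise convex constraint that permits $u=0$, with $V$ the constrained value. Examples are $\kappa\ge0$, a ban on short sales, and solvency under the public jump measures $G^i$.
\end{remark}

\section{Sharpness of the upper bound}\label{sec:sharp}

\subsection{Without jumps: initial enlargement}

For the rest of the paper $G^1=G^2=0$ and all coefficients are constant, with $\sigma,b>0$ and $0\le2\varrho<(1-\rho^2)\sigma^2$. We take the least $\beta$ allowed by Assumption \ref{as:beta}, namely
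\[
\beta=\frac{(1-\rho^2)\sigma^2}{(1-\rho^2)\sigma^2-2\varrho}.
\]
Rotate $W$ into the Brownian motion $B=(\sqrt{1-\rho^2}\,W^1-\rho W^2,\ \bar W)$. In the coordinates $y_1=\sqrt{1-\rho^2}\,\sigma\pi$ and $y_2=\rho\sigma\pi-b\kappa$,
\[
\dd\ln X^u=\sum_{i=1}^2\Big[y_i(\dd B^i+\iota_i\dd t)-\frac{y_i^2}{2\beta_i}\dd t\Big],
\]
where $(\beta_1,\beta_2)=(\beta,1)$, $\iota_2=-(\lambda-a)/b$ and $\iota_1=(\mu_0/\sigma-\rho\iota_2)/\sqrt{1-\rho^2}$. Put
\[
c_i=\frac{\beta_i\iota_i}{1+\beta_i},\qquad\tilde B_t=B_t+ct,\qquad V^\circ_t=\frac t2\,c\cdot\iota ,
\]
and let $X^\circ$ be the wealth of the constant strategy $y=c$. Writing a general strategy as $y_i=c_i+\beta_i\vartheta_i$, we find
\begin{equation}\label{M}
\frac1{X^\circ_t}=e^{-V^\circ_t}\cE(-c\cdot B)_t,\qquad
M:=\Big(\frac{X^u}{X^\circ}\Big)^{1/\beta}=\cE\Big(\int\vartheta_1\dd\tilde B^1\Big)\,\cE\Big(\int\vartheta_2\dd\tilde B^2\Big)^{1/\beta}.
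\end{equation}

Let $\cH_t=\cF_t\vee\sigma(Y)$, where $\bP(Y\in\dd x\,|\,\cF_t)=h_t(x)\bP(Y\in\dd x)$ with $h_t(x)>0$ for $t\le T$. Abbreviate $h_t=h_t(Y)$. We use the following standard facts \cite{AIS98,Am00}. The filtration is right-continuous and Assumption \ref{as:dec} holds. Every local martingale is the sum of its initial value and a stochastic integral with respect to $W_\cH$. Under $h_T^{-1}\cdot\bP$, the signal $Y$ and $\cF_T$ are independent and keep their laws. Consequently, under
\[
\bP^0:=\cE(-c\cdot B)_T\,h_T^{-1}\cdot\bP ,
\]
$\tilde B$ is a Brownian motion independent of $Y$, the law of $Y$ is unchanged, and $\E^0h_t=1$. For each $u\in\cA$, the process $M$ in (\ref{M}) is a positive continuous $\bP^0$-supermartingale with $M_0=1$.

The next lemma is a conditional form of the familiar link between entropic robustness and power utility (see \cite{Mae04}). For $\beta=1$, formula (\ref{V}) is the value formula of \cite[Section 6.1]{YCS}.

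\begin{lemma}\label{lem:red}
Suppose that $\E\int_0^T|\phi|^2\dd t<\infty$, and that either $\beta=1$ or each $h(x)$ is adapted to $B^1$. Then
\begin{align}
J_t(u)&=V^\circ_t-\E\ln\E^0\big[h_tM_t^{-\beta}\,\big|\,Y\big],\qquad u\in\cA,\label{J}\\
V_t&=V^\circ_t-(1+\beta)\,\E\ln\E^0\big[h_t^{1/(1+\beta)}\,\big|\,Y\big].\label{V}
\end{align}
In particular, $V^\circ$ is the value without insider information.
\end{lemma}

\begin{proof}
By martingale representation, $\cQ$ consists of all $\varepsilon\cdot\bP$ with $0<\varepsilon\in L^2(\cH_T)$ and $\E[\varepsilon|Y]=1$. Write $X=X^u_t$. The conditional Jensen inequality gives $J_t(u)\ge-\E\ln\E[X^{-1}|Y]$. Conversely, let $\zeta_n$ be $X^{-1}$ truncated to $[1/n,n]$, and take $\varepsilon=\zeta_n/\E[\zeta_n|Y]$. Since $\varepsilon\le1$ on $\{X>n\}$,
\[
J_t(u)\le\E[\varepsilon\ln(X\zeta_n)]-\E\ln\E[\zeta_n|Y]\le\E\ln^+(X/n)-\E\ln\E[X^{-1}\wedge n\,|\,Y].
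\]
Letting $n\to\infty$ gives $J_t(u)=-\E\ln\E[X^{-1}|Y]$. By (\ref{M}) this is (\ref{J}).

H\"older's inequality and $\E^0[M_t|Y]\le1$ give ``$\le$'' in (\ref{V}). For the reverse inequality, let
\[
M^*_s=\E^0\big[h_t^{1/(1+\beta)}\big|\cH_s\big]\big/\E^0\big[h_t^{1/(1+\beta)}\big|Y\big]
\]
and $0<\delta<1$. Then $\delta+(1-\delta)M^*=\cE(\int\vartheta\cdot\dd\tilde B)$, where $\vartheta_2=0$ if $\beta>1$. Stopping this process when $\int|\vartheta|^2\dd s$ reaches $n$ gives a process $M^n$ that comes from a strategy in $\cA$. The variables $\E^0[h_t(M^n_t)^{-\beta}|Y]$ are bounded by the integrable variable $\delta^{-\beta}\E^0[h_t|Y]$. Their limit is at most $(1-\delta)^{-\beta}\E^0[h_t^{1/(1+\beta)}|Y]^{1+\beta}$. Apply Fatou's lemma in (\ref{J}) and let $\delta\to0$.
\end{proof}

\subsection{A signal that becomes useful at a random date}

In the following example, the market decides during $[0,T/2]$ when the signal will become useful. An ambiguity-averse insurer with horizon $t$ wants to hedge the event that this has not happened by time $t$. These events are nested, and their hedges compete for the same capital.

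\begin{theorem}\label{th:sharp}
Fix constant coefficients as above, $0<T<T_0$, $g>0$ and $\eta>0$. There are a bounded $\cF_t$-predictable process $\varphi$ and a finite set $\cT\subset[0,T]$ such that $Y=\int_0^{T_0}\varphi\,\dd B^1$ is standard normal and, for $\cH_t=\cF_t\vee\sigma(Y)$,
\[
|V_T-V^\circ_T-g|\le\eta\qquad\text{and}\qquad\cR(\cT)\ge\Psi_\beta(g)-\eta .
\]
Since $V^\circ_T\to0$ as $T\to0$, Theorem \ref{th:upper} fails if $\Psi_\beta$ is replaced by a continuous function that is smaller at some $g>0$.
\end{theorem}

\begin{proof}
Choose $n\ge2$ and times $T/2=t_1<\dots<t_n=T<t_{n+1}=T_0$, and let $\cT=\{t_1,\dots,t_n\}$. Put
\[
q_k=\exp\Big(-\frac{(k-1)g}{(n-1)(1+\beta)}\Big)\quad(1\le k\le n),\qquad q_{n+1}=0,
\]
and define $p_k,\hat p_k,\Sigma$ by (\ref{Sigma}). With $x=g/((n-1)(1+\beta))$,
\[
\Sigma=1+(n-1)\frac{(1-e^{-x})^{1+1/\beta}}{(1-e^{-(1+\beta)x})^{1/\beta}}\longrightarrow1+\frac g{(1+\beta)^{1+1/\beta}}\qquad(n\to\infty).
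\]
Fix $n$ with $\beta\ln\Sigma\ge\Psi_\beta(g)-\eta/2$.

Let $K\in\{1,\dots,n\}$ be a function of $B^1_{T/2}$ with $\bP^0(K=k)=p_k$. This makes sense because the restriction of $\bP^0$ to $\cF_T$ does not depend on the signal. Put $\chi_k=(B^1_{t_{k+1}}-B^1_{t_k})/\sqrt{t_{k+1}-t_k}$. For $0<\delta<1$ define
\[
Y=\sqrt{1-\delta^2}\,\chi_K+\delta\chi_n\ \text{ on }\{K<n\},\qquad Y=\chi_n\ \text{ on }\{K=n\}.
\]
This signal has the stated form. Given $\cF_t$, $t\le T$, it is Gaussian with variance at least $\delta^2$. The information drift of $B^1$ is $\varphi_t\int_t^{T_0}\varphi\,\dd B^1\big/\int_t^{T_0}\varphi^2\dd s$, which is square integrable, so Lemma \ref{lem:red} applies. Given $\cF_{t_k}$, the law of $Y$ is $N(0,1)$ on $\{K\ge k\}$, so $h_{t_k}=1$ there. On $\{K<k\}$ it is $N(\sqrt{1-\delta^2}\chi_K,\delta^2)$.

The $\bP^0$-law of $(Y,B|_{[0,T]})$ does not depend on $\delta$. As a function of this pair, $h_{t_k}1_{\{K<k\}}$ tends to zero almost everywhere as $\delta\to0$, and it has mean at most one. By uniform integrability, $\E^0[h_{t_k}^{1/(1+\beta)}1_{\{K<k\}}]\to0$. Jensen's inequality then gives
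\[
\ln q_k\le\E\ln\E^0\big[h_{t_k}^{1/(1+\beta)}\big|Y\big]\le\ln(q_k+o(1)).
\]
By (\ref{V}) we can fix $\delta$ so that
\begin{equation}\label{Vk}
\big|V_{t_k}-V^\circ_{t_k}+(1+\beta)\ln q_k\big|\le\eta/2,\qquad1\le k\le n .
\end{equation}
The case $k=n$ is the assertion about $V_T$.

Now let $u\in\cA$ and $w_j(Y)=\E^0[M_{T/2}1_{\{K=j\}}|Y]$, so that $\sum_jw_j(Y)\le1$. Jensen's inequality and the supermartingale property give
\[
\E^0\big[h_{t_k}M_{t_k}^{-\beta}\big|Y\big]\ge\sum_{j\ge k}\E^0\big[M_{t_k}^{-\beta}1_{\{K=j\}}\big|Y\big]\ge\sum_{j\ge k}p_j^{1+\beta}w_j(Y)^{-\beta}.
\]
The logarithm of the last sum is convex in $w$. With $\bar w=\E w(Y)$, we obtain from (\ref{J}) and (\ref{Vk}) that
\[
V_{t_k}-J_{t_k}(u)\ge\ln r_k-\eta/2,\qquad r_k:=q_k^{-1-\beta}\sum_{j\ge k}p_j^{1+\beta}\bar w_j^{-\beta}.
\]

The numbers $A_k=(p_k/\hat p_k)^{1/\beta}$ increase with $k$, by convexity of $q^{1+\beta}$. Let $A_0=0$ and $\nu_k=A_k^{1+\beta}-A_{k-1}^{1+\beta}\ge0$. Then $\sum_k\nu_kq_k^{1+\beta}=\sum_kA_k^{1+\beta}\hat p_k=\Sigma$, whereas H\"older's inequality gives
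\[
\sum_k\nu_kq_k^{1+\beta}r_k=\sum_j(A_jp_j)^{1+\beta}\bar w_j^{-\beta}\ge\Big(\sum_jA_jp_j\Big)^{1+\beta}=\Sigma^{1+\beta}.
\]
Hence $\max_kr_k\ge\Sigma^\beta$, and the regret of $u$ is at least $\Psi_\beta(g)-\eta$.
\end{proof}

\begin{remark}
For a small insurer the same proof works with $\bar W$ in place of $B^1$. The extremal information may therefore concern the claims alone.
\end{remark}

\section{A particular case: Gaussian signals for small and large insurers}\label{sec:gauss}

We keep the constant-coefficient model without jumps, and turn to signals considered in \cite{YCS}. There are two cases.
\begin{itemize}
\item[(S)] The insurer is small, so $\varrho=0$ and $\beta=1$. The signal is $\bar W_{T_0}$ or $W^1_{T_0}$ (then $d=1$), or it is the pair $(W^1_{T_0},\bar W_{T_0})$ (then $d=2$).
\item[(L)] The insurer is large, with $\rho=0$ and $0<2\varrho<\sigma^2$, so $\beta=\sigma^2/(\sigma^2-2\varrho)>1$. The signal is $W^1_{T_0}$, and $d=1$.
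\end{itemize}

\begin{theorem}\label{th:gauss}
Fix $T_0$ and the coefficients, and let $L=\ln\frac{T_0}{T_0-T}\to\infty$. Then
\[
\cR([0,T])=
\begin{cases}
\dfrac d2\ln\ln L-\ln\big(2^d\,\Gamma(1+\tfrac d2)\big)+o(1)&\text{in case \textup{(S)}},\\[3mm]
(\beta-1)\ln L+\dfrac{\beta-2}2\ln\ln L+O(1)&\text{in case \textup{(L)}}.
\end{cases}
\]
The constant term in case \textup{(S)} is $-\frac12\ln\pi$ for $d=1$ and $-\ln4$ for $d=2$.
\end{theorem}

The next three subsections prove the theorem.

\subsection{A formula for the regret}

By Brownian scaling we may take $T_0=1$. In this section $B$, $\tilde B$ and $c$ denote orthogonal projections onto the $d$ directions of the signal, so that we may write $Y=B_1$. With $\tau=1-t$,
\[
h_t=\tau^{-d/2}\exp\Big(\frac{|Y|^2}2-\frac{|Y-B_t|^2}{2\tau}\Big),
\]
and Lemma \ref{lem:red} applies. Under $\bP^0$ and given $Y$, the law of $Y-B_t$ is $N(Y+ct,tI)$. Writing $\alpha=1/(1+\beta)$ and $C_0=\frac{(1+\beta)d}2\ln(1+\beta)$, a Gaussian integral in (\ref{V}) gives
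\begin{equation}\label{Vg}
\begin{aligned}
V_t-V^\circ_t&=\frac{\beta d}2\ln\frac1\tau+\frac{(1+\beta)d}2\ln(\tau+\alpha t)+\frac{d+|c|^2t^2}{2(\tau+\alpha t)}-\frac d2\\
&=\frac{\beta d}2\Big(1+\ln\frac1\tau\Big)+\frac{1+\beta}2|c|^2-C_0+O(\tau).
\end{aligned}
\end{equation}
For $\beta=d=1$ this agrees with \cite[Section 6.1.1]{YCS}.

Put $\tilde Y=Y+c$ and $\xi_t=(\tilde Y-\tilde B_t)/\sqrt\tau$. For $s\ge0$ consider the $\bP^0$-martingale
\begin{equation}\label{Ms}
M^{(s)}_t=\Big(\frac{1+s}{\tau+s}\Big)^{d/2}\exp\Big(\frac{|\tilde Y|^2}{2(1+s)}-\frac{\tau|\xi_t|^2}{2(\tau+s)}\Big).
\end{equation}
It corresponds in (\ref{M}) to $\vartheta_t=(\tilde Y-\tilde B_t)/(\tau+s)$, which defines a strategy in $\cA$.

We have $M^{(0)}_t=h_t\exp(c\cdot B_t+|c|^2t/2)$. So $\tilde\bP:=M^{(0)}_T\cdot\bP^0$ differs from $\bP$ only by a constant drift in the direction orthogonal to the signal, if there is one. In particular $(Y,B)$ has the same law under $\tilde\bP$ as under $\bP$. The normalized bridge $U_t=(tY-B_t)/\sqrt{t\tau}$ is independent of $Y$, and
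\[
\xi_t=\sqrt t\,U_t+\sqrt\tau\,\tilde Y\sim N(\sqrt\tau\,c,I).
\]
In the clock $\ln(t/\tau)$, $U$ is a stationary Ornstein--Uhlenbeck process with generator $\frac12(\Delta-x\cdot\nabla)$. We write $\mathfrak n$ for the standard Gaussian density.

For $u\in\cA$, the ratio $Z=M/M^{(0)}$ is a positive continuous $\tilde\bP$-supermartingale with $Z_0=1$. Set
\[
F_t=e^{-|\xi_t|^2/2}Z_t=\tau^{d/2}e^{-|\tilde Y|^2/2}M_t .
\]
Formula (\ref{J}) becomes $J_t(u)-V^\circ_t=|c|^2t/2-\E\ln\tilde\E[e^{-c\cdot B_t}M_t^{-\beta}|Y]$. Inserting $B_t=Y+c\tau-\sqrt\tau\,\xi_t$ and comparing with (\ref{Vg}), we get
\begin{equation}\label{reg}
V_t-J_t(u)=\E\ln\tilde\E\big[e^{\sqrt\tau\,c\cdot\xi_t}F_t^{-\beta}\,\big|\,Y\big]-C_0+O(\tau),
\end{equation}
where the error term does not depend on $u$ or $T$. Finally, let $R$ be the large root of
\begin{equation}\label{R}
e^{R^2/2}=LR^d,\qquad\text{so that}\quad R^2\sim2\ln L,
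\end{equation}
and put $\Omega_R=(2\pi)^{-d/2}\operatorname{vol}\{|x|\le R\}=(R^2/2)^{d/2}/\Gamma(1+d/2)$. The theorem asserts that
\begin{equation}\label{target}
\cR([0,T])=\ln\Omega_R-C_0+o(1)\ \text{ in (S)},\qquad\cR([0,T])=\ln(L^{\beta-1}R^{\beta-2})+O(1)\ \text{ in (L)}.
\end{equation}

\subsection{The lower bound}

The process $U$ returns many times to levels below $R$, and one supermartingale cannot rise at all of these visits. To make this precise, let $w\ge0$ be a bounded even function with $\int w\mathfrak n\,\dd x=1$, and let $\delta>0$. In (\ref{reg}), replace $Z_t$ by $Z_t+\delta$ and apply Jensen's inequality with the conditional density $w(U_t)$. Since $w$ is even and $U_t$ is independent of $Y$, this gives
\begin{equation}\label{gibbs}
V_t-J_t(u)\ge\int\Big(\frac{\beta t}2|x|^2-\ln w\Big)w\mathfrak n\,\dd x-\beta\,\tilde\E\big[w(U_t)\ln(Z_t+\delta)\big]-C_0-O(\tau).
\end{equation}

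By It\^o's formula there is a continuous local martingale $\mathcal N$, starting at zero, with
\[
\ln\delta\le\ln(Z_t+\delta)\le\ln(1+\delta)+\mathcal N_t-\tfrac12\langle\mathcal N\rangle_t .
\]
Localization gives $\tilde\E\langle\mathcal N\rangle_T\le2\ln(1+1/\delta)$. Thus $\mathcal N$ is a square-integrable martingale, and $\tilde\E[w(U_t)\mathcal N_t]=\tilde\E[(w(U_t)-1)\mathcal N_T]$.

Average over $t$ so that $\ln(t/\tau)$ is uniform on $[L/2,L-1]$. For large $L$ these times satisfy $t\le T$ and $\tau\le e^{-L/2}$. If $\bar w$ denotes the average of $w(U_t)$, then the average of $\tilde\E[w(U_t)\ln(Z_t+\delta)]$ is at most
\begin{equation}\label{avg}
\ln(1+\delta)+\sqrt{2\ln(1+1/\delta)\operatorname{Var}\bar w},
\end{equation}
whatever the strategy.

\emph{The small insurer.} Take $w(x)=e^{|x|^2/2}1_{\{|x|\le R\}}/\Omega_R$. The integral in (\ref{gibbs}) is at least $\ln\Omega_R-\tau R^2/2=\ln\Omega_R-o(1)$. By (\ref{R}),
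\[
\int w^2\mathfrak n\,\dd x=O(R^{-d-2}e^{R^2/2})=O(L/R^2).
\]
The Ornstein--Uhlenbeck process has spectral gap $\frac12$, so $\operatorname{Var}\bar w=O(R^{-2})$. Let $L\to\infty$ and then $\delta\to0$ in (\ref{gibbs}) and (\ref{avg}). This proves ``$\ge$'' in (\ref{target}).

\emph{The large insurer.} Let $\bar\Phi$ be the Gaussian tail function. Take $w=1_{\{|x|>R\}}/p$, where $p=2\bar\Phi(R)\asymp1/(LR^2)$. The integral in (\ref{gibbs}) is at least
\[
\frac{\beta t}2R^2+\ln p=\ln(L^{\beta-1}R^{\beta-2})+O(1).
\]
By reversibility, the autocovariance of $w(U)$ is nonnegative. Solving the Poisson equation of the generator shows that its integral over $(0,\infty)$ equals $2\int P^2/\mathfrak n\,\dd x$, where $P(x)=\int_{-\infty}^x(w-1)\mathfrak n$. The function $P$ is odd, and $|P(x)|\le\bar\Phi(x\vee R)/p$ for $x\ge0$. Using $\bar\Phi(x)\le\mathfrak n(x)/x$, we get
\[
\int_0^\infty\frac{P^2}{\mathfrak n}\,\dd x\le\int_0^R\frac{\dd x}{4\mathfrak n(x)}+\frac1{2pR^2}=O(L).
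\]
Hence $\operatorname{Var}\bar w=O(1)$. Taking $\delta=1$ in (\ref{avg}) proves ``$\ge$'' in (\ref{target}).

\subsection{The upper bound}

Let $t_*=1-R^{-3}$, which is less than $T$ for large $L$. By (\ref{Vg}), $V$ is continuous and $V_{t_*}=O(\ln R)$. Theorem \ref{th:upper} provides a strategy whose regret on $[0,t_*]$ is $O(\ln\ln R)$. Fix $0<\eta<\frac12$ and use Lemma \ref{lem:pool} to pool
\begin{itemize}
\item that strategy, with weight $\eta$;
\item the strategy of $M^{(0)}$, with weight $1-2\eta$;
\item the strategies of $M^{(s_j)}$, where $s_j=R^2e^{-j}$ and $0\le j\le\lfloor L\rfloor$, each with weight $\eta/(\lfloor L\rfloor+1)$.
\end{itemize}
On $[0,t_*]$ the pooled strategy $u$ has regret $O(\ln\ln R)+\beta\ln(1/\eta)$. This is of smaller order than (\ref{target}).

Let $t\in[t_*,T]$ and $j=\lfloor\ln(1/\tau)\rfloor$, so that $R^2\tau\le s_j\le eR^2\tau\le e/R$. Keep only the terms $M^{(0)}$ and $M^{(s_j)}$ of the pool. By (\ref{Ms}) and (\ref{R}), there is an absolute constant $c_0>0$ such that $F_t\ge e^{-2|\tilde Y|^2/R}F(\xi_t)$, where
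\[
F(x)=(1-2\eta)e^{-|x|^2/2}+c_0\eta\,e^{-R^2/2}e^{-|x|^2/(2R^2)} .
\]
In (\ref{reg}), take out the factor depending on $\tilde Y$, which costs $O(1/R)$, and then apply Jensen's inequality in $Y$. Uniformly in $t\in[t_*,T]$,
\[
V_t-J_t(u)\le\ln\int\mathfrak n(x)\,e^{2\sqrt\tau|c||x|}F(x)^{-\beta}\dd x-C_0+o(1).
\]
Since $\sqrt\tau R\le R^{-1/2}$, the ball $\{|x|\le R\}$ contributes at most
\[
(1+o(1))(1-2\eta)^{-\beta}(2\pi)^{-d/2}\int_{|x|\le R}e^{(\beta-1)|x|^2/2}\dd x
\]
to the integral. Outside the ball, $2\sqrt\tau|c||x|\le|x|^2/R^2$ for large $L$. That region therefore contributes at most
\[
(c_0\eta)^{-\beta}e^{\beta R^2/2}\int_{|x|>R}\exp\Big(-\Big(1-\frac{\beta+2}{R^2}\Big)\frac{|x|^2}2\Big)\dd x=O_\eta\big(R^{d-2}e^{(\beta-1)R^2/2}\big).
\]
In case (S) the total is at most $(1+o(1))\Omega_R/(1-2\eta)$, and we let $\eta\to0$ after $L\to\infty$. In case (L) it is $O(R^{-1}e^{(\beta-1)R^2/2})=O(L^{\beta-1}R^{\beta-2})$. This proves ``$\le$'' in (\ref{target}), and with it Theorem \ref{th:gauss}. \qed

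\begin{remark}\label{rem:bad}
In case (S), the optimal strategy for the horizon $T$, such as the second one in (\ref{intro}), does far worse at earlier dates. With $s=1-T$ it has
\[
M_t=\Big(\frac{1+s}{\tau+s}\Big)^{d/2}\exp\Big(\frac{|Y+cT|^2}{2(1+s)}-\frac{|Y-B_t+c(T-t)|^2}{2(\tau+s)}\Big).
\]
At the time $t$ with $\tau=\sqrt s$, $\ln(M_t/h_t)$ is a quadratic polynomial in $(Y,B_t)$ whose coefficients stay bounded as $s\to0$. By (\ref{J}) and Jensen's inequality, $J_t\le V^\circ_t+\E^0\ln(M_t/h_t)=O(1)$. On the other hand $V_t=dL/4+O(1)$. So this strategy has regret at least $dL/4-O(1)$, while the best possible regret is $\frac d2\ln\ln L+O(1)$.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have measured how much a logarithmic insurer with an entropic penalty and insider information needs to know her horizon. Under the assumptions of Theorem \ref{th:upper}, the worst case over insider filtrations is described by $\Psi_\beta$, which is $\ln(1+V_T/4)$ for a small insurer. For the Gaussian signals of Section \ref{sec:gauss} the loss is much smaller, but it is still unbounded. In case (L), any positive influence on the stock return raises its order from a triple to a double logarithm of $T_0/(T_0-T)$.

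We have not identified the bounded term in case (L). Jumps of infinite activity and utilities other than the logarithm also remain open.

\end{document}
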